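# When Is Inductive Inference Possible from Noisy Data?

Claude

*Autonomous unpublished manuscript*

## Abstract

How many errors must a scientist make when her instruments are sometimes wrong? Without noise, Lu showed that an error bound depending only on the true hypothesis exists exactly for countable unions of Littlestone classes, under both adaptive and iid observations. We determine what happens when each label is flipped with probability $\eta\in(0,1/2)$. A finite bound now exists if and only if the class is countable. For countable unions of Littlestone classes we find the exact leading constant: the optimal number of errors in $T$ rounds is $\frac rD\ln T\pm O(\ln\ln T)$, where $D=(1-2\eta)\ln\frac{1-\eta}{\eta}$ and $r$ is a combinatorial dimension, an integer whenever it is finite. For adaptive observations, $r$ is the largest depth of an uncountably branching tree. For iid observations it is a different dimension, which is sensitive to set theory. For the class of finite sets of reals, it equals $n$ exactly when $2^{\aleph_0}=\aleph_n$.

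## 1 Introduction

Which laws can be learned from imperfect measurements? In the usual model of induction, a single observation refutes a false theory. A real experiment only makes it less credible. In Hume's words:

> *"A wise man, therefore, proportions his belief to the evidence."*

The classical guarantees for induction concern countable hypothesis classes [Gold 1967; Solomonoff 1978]. Lu [2024] showed that countability is not needed. The number of errors can be bounded in terms of the true hypothesis if and only if the class $\mathcal H$ is a countable union of classes of finite Littlestone dimension. We call such classes *σ-Littlestone*. They include laws with real parameters, such as "$v=f(u)$ for an unknown polynomial $f$". Lu also proved that adaptive and iid observations lead to the same condition. That paper assumes the continuum hypothesis (CH) as a convenience.

**We ask which of these classes can still be learned with finitely many errors when the labels are noisy, and how many errors the others require.** Errors are counted against the true law, so noise does not by itself force infinitely many. Our answer, which collects Theorems 6, 10, 13, 14 and Proposition 7, uses two dimensions defined in Section 2.

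**Theorem 1.** *Let each label be flipped with probability $\eta\in(0,1/2)$, and let $D=(1-2\eta)\ln\frac{1-\eta}\eta$.*

1. *Noisy inductive inference is possible if and only if $\mathcal H$ is countable, for both adaptive and iid observations.*
2. *If $\mathcal H$ is σ-Littlestone, the optimal hypothesis-wise number of errors is*
$$\frac{\mathrm{Tdim}(\mathcal H)}{D}\ln T\quad\text{(adaptive)},\qquad\qquad \frac{\mathrm{Gdim}(\mathcal H)}{D}\ln T\quad\text{(iid)},$$
*up to $O(\ln\ln T)$. If the dimension is infinite, no finite coefficient of $\ln T$ serves all hypotheses.*
3. *If $\mathcal H$ is not σ-Littlestone, every learner has a hypothesis on which adaptive observations can force $T/2$ expected errors, for every $T$.*

For polynomial laws with $k$ real coefficients, $\mathrm{Tdim}=k$. Each real parameter therefore costs $(\ln T)/D$ errors against adaptive observations. For the same class, $\mathrm{Gdim}=\min(k,n)$ when $2^{\aleph_0}=\aleph_n$ (Theorem 15). So noise separates adaptive from iid observations, and assuming CH changes the answer. Examples and the combinatorial proofs are in the appendix.

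### 1.1 Our Approach

The lower bound is a needle-in-a-haystack argument. If one of about $T$ points has an exceptional label, it takes about $(\ln T)/D$ noisy observations of that point to justify believing so. A tree or grid of depth $r$ makes the learner pay this price $r$ times.

The upper bounds use three ideas.

- **Ambiguous rounds are cheap.** A Bayesian learner gains almost $D$ nats from a confident error, but less from a hesitant one. We pass the hesitant rounds to a second learner. It sees only polylogarithmically many rounds, so it makes $O(\ln\ln T)$ errors.
- **Only uncountable choices are expensive.** We write each hypothesis as a parity of finitely many sparse features. A feature chosen from a countable list costs a constant, and any other feature costs $\ln T$. Many expensive features yield a deep tree.
- **Under iid sampling the costs telescope.** If large grids of depth $n+1$ are absent, then after a countable partition each hypothesis is almost determined by $n$ of its features. Weighting partial hypotheses by their number of extensions in the sample then gives total cost $n\ln T$, in whatever order the features arrive.

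### 1.2 Related Works

**Inductive inference.** We follow the non-uniform framework of Lu [2024], whose agnostic theorem gives $\tilde O(\sqrt T)$ errors in our setting. Lu [2026] characterizes noiseless learning when the bound may also depend on the observations. The sufficiency of countability under noise is the classical Bayesian argument [Solomonoff 1978]. Our price per parameter resembles the $\frac k2\ln T$ redundancy of smooth parametric families [Rissanen 1984], and the factor $1/D$ is familiar from change detection [Lorden 1971].

**Noisy online learning.** The closest result is that of Ben-David, Pál and Shalev-Shwartz [2009]. They bound the errors for a Littlestone class by about $\mathrm{Ldim}(\mathcal H)\ln T/(1-2\sqrt{\eta(1-\eta)})$, uniformly over hypotheses. Wu, Grama and Szpankowski [2023] treat general noise kernels. These results do not identify the leading constant of a given class. Ours is smaller, since $\mathrm{Tdim}\le\mathrm{Ldim}$ and $D\ge4(1-2\sqrt{\eta(1-\eta)})$, although our lower-order term depends on the hypothesis. Our trees iterate the stars of Hanneke and Yang [2015], and $\mathrm{Tdim}$ is an uncountable relative of thicket density [Bhaskar 2021].

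**Set theory and learning.** Ben-David et al. [2019] connected learnability to the cardinals $\aleph_n$, using a compression argument close to Kuratowski's [1951]. We use that argument too. Later independence results include Hanneke and Yang [2023] and Ben-David, Mansouri and Mehrotra [2026]. In our setting, set theory determines the leading constant of a rate for improper binary classification.

Two of our tools have classical ancestors. Lemma 9 is a set-system counterpart of the theorem that scattered Eberlein compacta of finite height are uniform Eberlein [Bell and Marciszewski 2007]. We prove the form we need and do not claim it as new. Step 2 of the proof of Lemma 12 extends an argument of Erdős and Hajnal [1966] from graphs to hypergraphs.

## 2 Setup

We work in ZFC, without CH. Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be nonempty. The noise rate $\eta\in(0,1/2)$ is known. Put $\lambda=\ln\frac{1-\eta}\eta$, so that $D=(1-2\eta)\lambda$. We write $\oplus$ for addition modulo 2.

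The Littlestone dimension $\mathrm{Ldim}$ is the largest depth of a complete binary tree of points in which every branch is consistent with a hypothesis [Littlestone 1988]. A *Littlestone class* is one for which it is finite.

### 2.1 Noisy Inductive Inference

Nature fixes $h\in\mathcal H$. In round $t$, Learner sees $x_t$ and predicts $\hat y_t$, possibly at random. It then receives $y_t$, which is $h(x_t)$ flipped independently with probability $\eta$. An *error* is a round with $\hat y_t\ne h(x_t)$.

As in Lu [2024], a learner is an arbitrary function of the history. To keep all expectations defined, we let iid observations come from countably supported distributions.

**Definition 2 (Errors).** For a learner $\mathcal A$, let $\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)$ be the supremum of the expected number of errors in $T$ rounds, over all ways of choosing $x_t$ as a function of $y_1,\dots,y_{t-1}$. Let $\mathrm{err}^{\mathrm{iid}}_{\mathcal A}(h,T)$ be the same supremum over iid observations from a distribution $\mu$ unknown to Learner. In either setting, *noisy inductive inference is possible* if some $\mathcal A$ has $\sup_T\mathrm{err}_{\mathcal A}(h,T)<\infty$ for every $h\in\mathcal H$.

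Conditioning on the observations shows that $\mathrm{err}^{\mathrm{iid}}\le\mathrm{err}^{\mathrm{ad}}$. Constants in $O_h(\cdot)$ may depend on $h$, $\mathcal H$ and $\eta$, but not on $T$, $\mu$ or Nature's strategy.

### 2.2 Two Dimensions

Write $\sigma\succeq\tau$ when the sequence $\sigma$ extends or equals $\tau$.

**Definition 3 (Star trees and grids).** Let $|W|\ge2$. A *star tree* of depth $r$ and width $|W|$ in $\mathcal H$ consists of hypotheses $h_\sigma\in\mathcal H$ for $\sigma\in W^r$, and points $x_{\tau a}$ with default labels $c_{\tau a}$ for $\tau\in W^{<r}$ and $a\in W$, such that
$$h_\sigma(x_{\tau a})=c_{\tau a}\oplus 1[\sigma\succeq\tau a]\qquad\text{whenever }\sigma\succeq\tau .$$
It is a *star grid* if the points and default labels depend only on $i=|\tau|+1$ and $a$. The condition then reads
$$h_\sigma(x_{i,a})=c_{i,a}\oplus1[\sigma_i=a].$$

**Definition 4 (Tree and grid dimension).** $\mathrm{Tdim}(\mathcal H)$ is the supremum of the depths of star trees of width $\aleph_1$ in $\mathcal H$. $\mathrm{Gdim}(\mathcal H)$ is the least $n\ge0$ such that $\mathcal H$ is a countable union of classes, each of which has no star grid of depth $n+1$ and width $N$ for some finite $N$ depending on that class. If there is no such $n$, it is $\infty$.

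A star tree of width 2 gives a shattered binary tree of the same depth, so $\mathrm{Tdim}\le\mathrm{Ldim}$.

## 3 Lower Bounds

We begin with a finite statement. Put $b(T)=(\ln T-6\ln\ln T)/D$.

**Lemma 5.** *For every $j\ge1$ there is $T_0=T_0(j,\eta)$ such that the following holds for all $T\ge T_0$ and every learner $\mathcal A$. Every star tree of depth $j$ and width $T$ has a hypothesis $h$ with $\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)\ge j\,b(T)$. For a star grid the same holds with $\mathrm{err}^{\mathrm{iid}}_{\mathcal A}$, witnessed by a uniform distribution on a finite set.*

*Proof.* Let $\ell=\lceil\ln T\rceil$, $U=\lfloor T/\ell^5\rfloor$ and $N=\ell U$. Restrict the width to $[N]$ and draw the target $h_\sigma$ uniformly. Call the indices $a\le N-U$ *visible*.

For a tree, Nature plays $j$ stages. Stage $i$ presents each point $x_{\sigma_1\cdots\sigma_{i-1}a}$ with $a$ visible $\ell^2$ times, in a fixed order. This takes at most $jN\ell^2\le T$ rounds. When counting errors in stage $i$, we reveal $\sigma_1,\dots,\sigma_{i-1}$ to Learner.

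For a grid, $\mu$ is uniform on the points $x_{i,a}$ with $a$ visible. Here stage $i$ means the rounds that present a point $x_{i,a}$. When counting its errors, we reveal all coordinates of $\sigma$ except $\sigma_i$.

In both cases, the posterior probability of $\sigma_i=a$ during stage $i$ is proportional to a likelihood ratio $\Lambda_a$ that starts at 1. Each presentation of the point with index $a$ multiplies $\Lambda_a$ by $e^{-\lambda}$ if the default label is observed, and by $e^{\lambda}$ otherwise. The $U$ invisible indices keep $\Lambda=1$. So the Bayes rule, with ties broken toward the default, predicts the default label whenever $\Lambda_a\le U$. Predictions do not affect the data, so the Bayes rule minimizes the error probability in every round.

The Bayes rule thus errs on every presentation of the point with index $\sigma_i$ until $\Lambda_{\sigma_i}>U$. Along these presentations, $\ln\Lambda_{\sigma_i}$ is a random walk $\Gamma_u$ with steps $\pm\lambda$ and drift $D$. Let $\nu$ be the first $u$ with $\Gamma_u>\ln U$, truncated at $\ell^2$. Since $\ln U\le\ell$, Hoeffding's inequality shows that the walk fails to cross by time $\ell^2$ with probability $e^{-\Omega(\ell^2)}$. By Wald's identity, for large $T$,
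$$D\,\mathbb E\nu=\mathbb E\Gamma_\nu\ge\ln U-(\ln U+\lambda\ell^2)e^{-\Omega(\ell^2)}\ge\ln U-1 .$$

The index $\sigma_i$ is visible with probability $1-1/\ell$. In a tree its point is then presented $\ell^2$ times. In a grid the number of presentations is binomial with mean at least $\ell^4/j$, so it is at least $\ell^2$ with probability $1-O(\ell^{-4})$. These events are independent of the noise. Each stage therefore contributes at least $(1-O(1/\ell))(\ln U-1)/D\ge b(T)$ expected errors. Some $\sigma$ attains at least the average total. ∎

The next theorem turns this into a bound for one hypothesis at all large times.

**Theorem 6.** *Let $j\ge1$ and let $\mathcal A$ be any learner. If $\mathrm{Tdim}(\mathcal H)\ge j$, there is $h\in\mathcal H$ with*
$$\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)\ge\frac jD(\ln T-6\ln\ln T)\qquad\text{for all }T\ge T_0(j,\eta).$$
*If $\mathrm{Gdim}(\mathcal H)\ge j$, the same holds for $\mathrm{err}^{\mathrm{iid}}_{\mathcal A}$.*

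*Proof.* Otherwise $\mathcal H$ is the union of the classes $\mathcal G_T=\{h:\mathrm{err}_{\mathcal A}(h,T)<j\,b(T)\}$ for $T\ge T_0$. By Lemma 5, $\mathcal G_T$ has no star tree (respectively, grid) of depth $j$ and width $T$. For grids this contradicts $\mathrm{Gdim}\ge j$.

For trees, take a star tree of depth $j$ and width $\aleph_1$, and color each leaf by the least $T$ for which $\mathcal G_T$ contains its hypothesis. Working toward the root, give each node a color shared by uncountably many of its children. This yields a monochromatic subtree of depth $j$ and width $\aleph_1$, a contradiction. ∎

**Proposition 7.** *If $\mathcal H$ is not σ-Littlestone, then for every $\mathcal A$ some $h\in\mathcal H$ has $\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)\ge T/2$ for all $T$.*

*Proof.* This is the argument behind the agnostic lower bound of Lu [2024]. A random branch of a shattered tree of depth $T$ causes $T/2$ expected errors. Hence $\{h:\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)<T/2\}$ has Littlestone dimension below $T$, and these classes cannot cover $\mathcal H$. ∎

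## 4 Non-uniform Guarantees under Noise

### 4.1 From Priors to Errors

A *prior* $\pi$ assigns to every finite sequence $x_{1:t}$ a distribution $\pi(\cdot\mid x_{1:t})$ on $\{0,1\}^t$, whose marginal on the first $t-1$ bits is $\pi(\cdot\mid x_{1:t-1})$. Any randomized procedure that labels the observations online, without feedback, defines a prior. Put
$$\mathrm{cost}_\pi(h,x_{1:t})=\min_{z\in\{0,1\}^t}\Big[\ln\frac1{\pi(z\mid x_{1:t})}+\lambda\,\big|\{s:z_s\ne h(x_s)\}\big|\Big].$$
A countable mixture of priors with positive weights is a prior. Its cost exceeds that of any given component by at most a constant. We may therefore construct priors separately on countably many subclasses.

The *forecaster* of $\pi$ treats the labels as noisy copies of $z\sim\pi$. In round $t$ it outputs the posterior probability $p_t$ that $z_t=1$, given $x_{1:t}$ and $y_{1:t-1}$.

> **Algorithm 1: Two-stage Bayesian Learner**
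>
> Keep two copies $F$ and $F'$ of the forecaster. In round $t$:
>
> 1. Obtain $p_t$ from $F$, and let $\delta_t=1/\ln(t+8)$.
> 2. If $\delta_t\le p_t\le1-\delta_t$, call the round *ambiguous* and predict by rounding the output of $F'$. Otherwise predict by rounding $p_t$.
> 3. Give $(x_t,y_t)$ to $F$. Give it to $F'$ only if the round was ambiguous. Thus $F'$ runs on the subsequence of ambiguous rounds.

**Lemma 8.** *Suppose that $\mathrm{cost}_\pi(h,x_{1:t})\le C_h\ln(t+2)$ for every $t$ and every sequence. Then, against any adaptive or iid Nature, the expected number of errors of Algorithm 1 is at most*
$$\frac1D\,\mathbb E\,\mathrm{cost}_\pi(h,x_{1:T})+O_h(\ln\ln T).$$

*Proof.* Let $u_t=|p_t-h(x_t)|$. Let $\psi(u)$ be the Kullback–Leibler divergence $\mathrm{KL}\big(\mathrm{Ber}(\eta)\,\|\,\mathrm{Ber}(\eta+(1-2\eta)u)\big)$. On $[0,1]$ it is increasing and Lipschitz, with $\psi(1)=D$. Pinsker's inequality gives $\psi(u)\ge2(1-2\eta)^2u^2$.

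Consider the log-likelihood ratio of $y_{1:T}$ under $h$ against the mixture used by $F$. Keeping a single term of the mixture shows that it is always at most $\mathrm{cost}_\pi(h,x_{1:T})$. Its increment in round $t$ has conditional mean $\psi(u_t)$. Hence
$$\mathbb E\sum_{t\le T}\psi(u_t)\le\mathbb E\,\mathrm{cost}_\pi(h,x_{1:T}).\tag{1}$$

**Ambiguous rounds.** Let $I$ be their number up to time $T$. Each has $u_t\ge\delta_T$, so (1) gives $\mathbb EI=O_h(\ln^3T)$. Whether a round is ambiguous is decided before its noise is drawn, so the proof of (1) also applies to $F'$ on these rounds. When $F'$ errs, its forecast is at distance at least $1/2$ from the truth. By Jensen's inequality, its expected number of errors is at most
$$\frac{C_h\,\mathbb E\ln(I+2)}{\psi(1/2)}=O_h(\ln\ln T).$$

**Other rounds.** Let $M_t$ be the expected number of errors on non-ambiguous rounds up to time $t$. Each such error has $u_t>1-\delta_t>1/2$. So (1) gives $M_t=O_h(\ln(t+2))$. With $c$ the Lipschitz constant of $\psi$, it also gives
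$$DM_T\le\mathbb E\,\mathrm{cost}_\pi(h,x_{1:T})+c\sum_{t\le T}\delta_t(M_t-M_{t-1}).$$
Summing by parts, the last sum is
$$\delta_TM_T+\sum_{t<T}(\delta_t-\delta_{t+1})M_t=O_h\Big(1+\sum_{t<T}\frac1{t\ln(t+8)}\Big)=O_h(\ln\ln T).\qquad∎$$

### 4.2 Sparse Parities

Let $P$ be a set of functions $\mathcal X\to\{0,1\}$, which we call *features*. Write $\phi(x)=\{a\in P:a(x)=1\}$, and call $P$ *$m$-sparse* if $|\phi(x)|\le m$ for all $x$. For finite $A\subseteq P$ let $\chi_A=\bigoplus_{a\in A}a$. The value $\chi_A(x)$ depends only on $A\cap\phi(x)$.

A *sparse parity class of order $m\ge1$* is a class $\{\chi_A:A\in\mathcal S\}$, where $P$ is $m$-sparse and linearly independent over $\mathbb F_2$, and $\mathcal S$ is a nonempty family of subsets of $P$ of size at most $m$. We write $\mathcal F$ for the family of all subsets of members of $\mathcal S$.

**Lemma 9.** *Every σ-Littlestone class is a countable union of sparse parity classes.*

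### 4.3 Adaptive Observations

**Theorem 10.** *If $\mathcal H$ is σ-Littlestone and $\mathrm{Tdim}(\mathcal H)<\infty$, there is a deterministic learner $\mathcal A$ such that, for all $h\in\mathcal H$,*
$$\mathrm{err}^{\mathrm{ad}}_{\mathcal A}(h,T)\le\frac{\mathrm{Tdim}(\mathcal H)}D\ln T+O_h(\ln\ln T).$$

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *root*. By the Δ-system lemma, every uncountable family of finite sets contains an uncountable sunflower.

For a sparse parity class, let $\mathcal S_0=\mathcal S$, and let $\mathcal S_{j+1}$ be the family of roots of uncountable sunflowers in $\mathcal S_j$. Members of $\mathcal S_j$ have at most $m-j$ elements.

**Lemma 11.** *If $\mathcal S_j\neq\emptyset$, the class has a star tree of depth $j$ and width $\aleph_1$.*

*Proof of Theorem 10.* Fix one of the sparse parity classes given by Lemma 9, and let $r$ be the largest $j$ with $\mathcal S_j\ne\emptyset$. By Lemma 11, $r\le\min(m,\mathrm{Tdim}(\mathcal H))$. For $B\in\mathcal F$ define
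$$\rho(B)=\max\{j:B\subseteq R\text{ for some }R\in\mathcal S_j\},$$
$$C(B)=\{a\notin B:\ B\cup\{a\}\in\mathcal F,\ \rho(B\cup\{a\})=\rho(B)\}.$$
The function $\rho$ takes values in $\{0,\dots,r\}$ and does not increase as $B$ grows.

The set $C(B)$ is countable. Otherwise uncountably many members of $\mathcal S_{\rho(B)}$ would contain $B$. The root of an uncountable sunflower among them would contain $B$ and lie in $\mathcal S_{\rho(B)+1}$. Fix an enumeration of each $C(B)$.

We now define a prior. List the features in $\phi(x_1),\phi(x_2),\dots$ in order of first appearance, breaking ties by a fixed order on $P$. A *program* is a finite sequence of instructions. It keeps a set $B$, initially empty, and scans the list as it is revealed. There are two kinds of instruction:

- "position $i$" waits for the $i$-th feature of the list;
- "name $i$" waits for the $i$-th element of $C(B)$, and waits forever if that is undefined.

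When the awaited feature is scanned, it is added to $B$ and the next instruction begins. After scanning the new features of round $t$, the program outputs $\chi_B(x_t)$.

Give an instruction with index $i$ weight $w_i\propto1/(i\ln^2(i+1))$, where $\sum_iw_i=1/4$. Give a program half the product of the weights of its instructions. These weights sum to 1, so they define a prior $\pi$.

Let $h=\chi_A$, and take the elements of $A$ that appear by round $T$, in order. Refer to each by name if it lies in the current $C(B)$, and by position otherwise. This program outputs $h(x_t)$ in every round up to $T$.

Each positional instruction lowers $\rho$, so there are at most $r$ of them, and each has index at most $mT$. The indices of the other instructions are bounded in terms of $A$ alone, because $A$ has finitely many subsets. Therefore, for every sequence,
$$\mathrm{cost}_\pi(h,x_{1:T})\le r\ln T+O_h(\ln\ln T).\tag{2}$$
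Mix these priors and apply Lemma 8. ∎

Since $r\le m$, the mixture satisfies the hypothesis of Lemma 8 even when $\mathrm{Tdim}(\mathcal H)=\infty$.

### 4.4 Stochastic Observations

Call a sparse parity class *$n$-determined* if there are a finite $q$ and an at most $q$-to-one map $\beta$ on $\mathcal F$ with $\beta(B)\subseteq B$ and $|\beta(B)|\le n$. A $0$-determined class is finite.

**Lemma 12.** *Let $\mathcal H$ be σ-Littlestone. Then $\mathrm{Gdim}(\mathcal H)\le n$ if and only if $\mathcal H$ is a countable union of $n$-determined classes. This holds whenever $|\mathcal H|\le\aleph_n$.*

**Theorem 13.** *If $\mathcal H$ is σ-Littlestone and $\mathrm{Gdim}(\mathcal H)=n<\infty$, there is a deterministic learner $\mathcal A$ such that, for all $h\in\mathcal H$,*
$$\mathrm{err}^{\mathrm{iid}}_{\mathcal A}(h,T)\le\frac nD\ln T+O_h(\ln\ln T).$$
*The same learner satisfies the bound of Theorem 10.*

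*Proof.* For each $n$-determined class we construct a prior, not depending on $\mu$, with expected cost at most $n\ln T+O_h(\ln\ln T)$. Mixing these with the priors in (2) and applying Lemmas 12 and 8 then proves the theorem. For $n=0$ the class is finite and the uniform prior suffices. Let $n\ge1$.

**Counting extensions.** Divide the rounds into $n$ streams by their residue modulo $n$. Let $V^i_j$ be the set of features seen in the first $2^j$ rounds of stream $i$, and let $V^*_j=\bigcap_iV^i_j$. These sets are known after round $n2^j$.

For $B\in\mathcal F$, let $Z_B(j_1,\dots,j_n)$ count the tuples $(E_1,\dots,E_n)$ with
$$E_i\subseteq V^i_{j_i},\qquad|E_i|\le1,\qquad B\cup E_1\cup\dots\cup E_n\in\mathcal F.$$
This count is at least 1. Write $Z_B(j)=Z_B(j,\dots,j)$ and $\gamma=q2^m(m+1)^n$. We need two estimates.

First, for $B\in\mathcal F$ with $B\subseteq V_j^*$,
$$\sum_{B'\in\mathcal F:\ B\subseteq B'\subseteq V^*_j}Z_{B'}(j)\le\gamma\,Z_B(j).\tag{3}$$
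To see this, take $B'$ and a tuple counted by $Z_{B'}(j)$, and let $G=B'\cup\bigcup_iE_i$. Place the elements of $\beta(G)$ in distinct slots $1,\dots,n$ as follows. An element that lies in some $E_i$ takes the first such slot $i$. The others lie in $V_j^*$ and take unused slots. The resulting tuple is counted by $Z_B(j)$. It determines $G$ up to $q$ choices, and $G$ determines $B'$ and the original tuple up to $2^m(m+1)^n$ choices.

Second, fix $B$. Let $Z$ be a value of $Z_B$, and let $Z'$ be its value after one argument is raised from $j$ to $j'$. Then
$$\mathbb E[Z'/Z]\le m\,2^{j'-j}.\tag{4}$$
To prove this, condition on the other streams, and let $V$ be the feature set of the first $u=2^j$ samples of this stream. Then $Z=w_0+\sum_{a\in V}w(a)$. Here $w_0$ counts the ways to fill the other slots when this slot is empty, and $w(a)$ counts them when it holds $a$. Since $\mathcal F$ is closed under subsets, $w(a)\le w_0$.

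Consider the first $u$ samples together with one later sample $t$ of this stream. For each of these $u+1$ samples $s$, let $g_s$ be the total $w$-weight of the features that occur in $s$ and in none of the others. Then $g_t\le mw_0$ and $\sum_{s\ne t}g_s\le Z-w_0$, so $\sum_sg_s\le mZ$. By exchangeability, with $0/0=0$,
$$\mathbb E\frac{g_t}Z\le m\,\mathbb E\frac{g_t}{\sum_sg_s}\le\frac m{u+1}.$$
Finally, $Z'-Z$ is at most the sum of $g_t$ over the $2^{j'}-u$ later samples. This gives (4).

**The prior.** Keep a random state $B$, initially empty, and output $\chi_B(x_t)$ in round $t$. After round $n2^j$, for each $j\ge0$, move to each $B'\in\mathcal F$ with $B\subsetneq B'\subseteq V^*_j$ with probability
$$\frac{Z_{B'}(j)}{\gamma\,(j+2)^2\,Z_B(j)},$$
and otherwise stay. By (3), the probability of staying is at least $1-(j+2)^{-2}$. The product of these bounds over all $j$ is $1/2$.

**The cost.** Let $h=\chi_A$ and $T>n$, and let $J$ be the largest integer with $n2^J<T$. Consider the path of states $A\cap V^*_j$ for $j\le J$. Suppose it passes through $\emptyset=A_0\subsetneq\dots\subsetneq A_v$, jumping at $j_1<\dots<j_v$. Then $v\le m$. Put $j_0=0$. Given the observations, the reciprocal of the probability of this path is at most $2(\gamma(J+2)^2)^m$ times
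$$\prod_{l=1}^v\frac{Z_{A_{l-1}}(j_l)}{Z_{A_l}(j_l)}=\frac{Z_\emptyset(0)}{Z_{A_v}(j_v)}\prod_{l=1}^v\frac{Z_{A_{l-1}}(j_l)}{Z_{A_{l-1}}(j_{l-1})}.\tag{5}$$

For $B\subseteq A$ and $0\le j\le j'\le J$, write $Z_B(j')/Z_B(j)$ as a product of $n$ ratios by raising the arguments one at a time. Multiply each ratio by $2^{j-j'}$, and let $\Xi$ be 1 plus the sum of all these normalized ratios, over all $B,j,j'$. By (4),
$$\mathbb E\,\Xi\le1+mn2^m(J+1)^2,\qquad\frac{Z_B(j')}{Z_B(j)}\le\big(2^{j'-j}\,\Xi\big)^n.$$
Since $Z_\emptyset(0)\le(m+1)^n$, the quantity (5) is at most $(m+1)^n2^{nJ}\Xi^{nm}$. By Jensen's inequality, the expected negative log-probability of the path is at most $n\ln T+O_h(\ln\ln T)$.

It remains to count the rounds in which the path mislabels $x_t$. For $n2^j<t\le n2^{j+1}$, this requires some $a\in A\cap\phi(x_t)$ to be missing from $V^*_j$. If $p=\mu\{x:a(x)=1\}$, that event has probability at most $pn(1-p)^{2^j}\le pne^{-pt/2n}$. The sum over $t$ is at most $2n^2$. So the expected number of mislabeled rounds is at most $n+2mn^2$, which adds a constant to the cost. ∎

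## 5 Adaptive Versus Stochastic Observations

The two settings agree on when finitely many errors suffice.

**Theorem 14.** *The following are equivalent: (i) $\mathcal H$ is countable; (ii) noisy inductive inference is possible with adaptive observations; (iii) it is possible with iid observations.*

*Proof.* If $\mathcal H$ is countable, take a prior that gives each $h$ a weight $w_h>0$, and predict by rounding $p_t$. By (1), the expected number of errors is at most $\ln(1/w_h)/\psi(1/2)$. So (i) implies (ii), and (ii) clearly implies (iii).

Assume (iii), and let $\mathcal G_M=\{h:\sup_T\mathrm{err}^{\mathrm{iid}}_{\mathcal A}(h,T)\le M\}$. Suppose $\mathcal G_M$ shatters a tree of depth $d$. Choose a uniformly random branch, and let $\mu$ give its $i$-th point mass proportional to $\epsilon^i$. The sequence of sampled levels is independent of the branch.

For small $\epsilon$ and large $T$, with probability at least $1/2$ all $d$ levels appear, and their first appearances are in increasing order. On that event, the true label at each first appearance is a fair bit independent of the history. Hence $d/4\le M$.

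Thus $\mathcal H=\bigcup_M\mathcal G_M$ is σ-Littlestone. Theorem 6 gives $\mathrm{Gdim}(\mathcal H)=0$, so $\mathcal H$ is countable by Lemma 12. ∎

The rates in the two settings can differ. Our bounds imply $\mathrm{Gdim}\le\mathrm{Tdim}$ for σ-Littlestone classes, and Example 16 shows in ZFC that the gap can be arbitrarily large. For the simplest parametric classes, the gap depends on the size of the continuum.

**Theorem 15.** *Let $k\ge1$. Let $\mathcal H_k$ consist either of the indicators of sets of at most $k$ reals, or of the indicators of graphs of real polynomials of degree less than $k$. Then $\mathrm{Tdim}(\mathcal H_k)=k$, and*
$$\mathrm{Gdim}(\mathcal H_k)=\begin{cases}\min(k,n)&\text{if }2^{\aleph_0}=\aleph_n\text{ with }n\text{ finite},\\ k&\text{otherwise.}\end{cases}$$
*Moreover, for finite $n$, $\mathrm{Gdim}(\bigcup_k\mathcal H_k)=n$ if and only if $2^{\aleph_0}=\aleph_n$.*

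*Proof.* Any $k$ distinct positive examples determine the hypothesis, so $\mathrm{Ldim}(\mathcal H_k)\le k$. Both classes have a star grid of depth $k$ with $W=[0,1)$. For sets take $x_{i,a}=i+a$. For polynomials take $x_{i,a}=(i,a)$ and interpolate. So $\mathrm{Tdim}=k$. The upper bounds on $\mathrm{Gdim}$, including the one for the union, follow from $\mathrm{Gdim}\le\mathrm{Tdim}$ and Lemma 12.

It remains to show that $\mathrm{Gdim}(\mathcal H_k)\ge j$ when $1\le j\le k$ and $\aleph_j\le2^{\aleph_0}$. Fix the last $k-j$ coordinates of the grid, and restrict the $i$-th coordinate to $\aleph_i$ values for $i\le j$. It suffices to prove the following classical fact: in any countable coloring of $\omega_1\times\dots\times\omega_j$, one color contains a product of $N$-element sets for every finite $N$.

This is clear for $j=1$. For $j>1$, each value of the last coordinate has such a color in its slice, and $\aleph_j$ of the values have the same color. There are only $\aleph_{j-1}$ finite products in the first $j-1$ coordinates. So for every $N$, some $N$ of these values share a product of side $N$ in that color. ∎

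Each equation $2^{\aleph_0}=\aleph_n$ with $n\ge1$ is consistent with ZFC, if ZFC is consistent [Jech 2003]. In particular, learning two unknown real numbers from noisy iid data takes about $(\ln T)/D$ errors if CH holds, and about $2(\ln T)/D$ errors if it fails.

## 6 Discussion

**Summary of Results.** Any positive amount of noise makes countability necessary for a finite hypothesis-wise error bound. Under adaptive observations, Lu's condition now marks the boundary between logarithmic and linear error growth. Within that condition, the leading constants are $\mathrm{Tdim}/D$ for adaptive observations and $\mathrm{Gdim}/D$ for iid ones.

**Philosophical Interpretations.** Lu observes a trade-off between the dimension of the parts of a countable partition and the index of the part that contains the truth. Under noise these two costs have different orders. Choosing among countably many forms of law costs a constant, while each uncountable choice costs $(\ln T)/D$ against adaptive observations. This is a precise reason to count a theory's free parameters separately from its description length. Under CH and iid sampling, all the parameters of a σ-Littlestone class of size continuum together cost no more than one. That saving can require a nonmeasurable learner (Example 17).

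**Future Directions.** We have not determined the $\ln\ln T$ term. We also leave open the exact iid rates of classes that are not σ-Littlestone, and a characterization of the optimal constants for Borel learners.

## A Examples

**Example 16 (Paths in a tree).** Let $\mathcal X$ be the set of nonempty real sequences of length at most $k$, and let $h_\sigma(\tau)=1[\sigma\succeq\tau]$ for $\sigma\in\mathbb R^k$. This class is a star tree of depth $k$ and has Littlestone dimension at most $k$, so $\mathrm{Tdim}=k$. It shatters no pair of points, so it has no grid of depth 2. Since it is uncountable, $\mathrm{Gdim}=1$.

**Example 17 (Borel learners).** For sets of at most $k$ reals, a Borel measurable learner cannot achieve an iid coefficient below $k/D$, whatever the size of the continuum.

Regard the tuples in $\prod_{i\le k}[i,i+1)$ as targets. For $T\ge T_0$, let $G_T$ be the set of targets with fewer than $k\,b(T)$ expected errors under every uniform distribution on a finite set. This set is coanalytic, hence Lebesgue measurable. If it had positive measure, it would have density above $1-T^{-k}$ in some cube. Choosing $T$ random values in each coordinate would then, with positive probability, give a grid of width $T$ inside $G_T$. This contradicts Lemma 5. So almost every target has $\mathrm{err}^{\mathrm{iid}}\ge k\,b(T)$ for all $T\ge T_0$.

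## B Omitted Proofs

### B.1 Proof of Lemma 9

Call a family of features *sparse* if it is $k$-sparse for some $k$. Call a class *spanned* if it lies in the $\mathbb F_2$-span of countably many sparse families. By inserting empty families, we may assume that the $k$-th family is $k$-sparse.

Let $K$ be the closure of a Littlestone class in the product space $\{0,1\}^{\mathcal X}$. It has the same Littlestone dimension, because a shattered tree involves finitely many points. We prove by induction on $\kappa=|G|$ that every $G\subseteq K$ is spanned. This is trivial for countable $G$, so let $\kappa$ be uncountable.

For a finite labeled sample $S$, let $K_S$ be the set of members of $K$ consistent with it. When $K_S\ne\emptyset$, let $f_S(x)$ be a label $y$ maximizing $\mathrm{Ldim}(K_{S\cup\{(x,y)\}})$, where $\mathrm{Ldim}(\emptyset)=-1$.

By closing under finitary operations, choose increasing chains $X_\alpha\subseteq\mathcal X$ and $K_\alpha\subseteq K$ for $\alpha<\kappa$. We take them continuous at limits, of size at most $|\alpha|+\aleph_0$, with $G\subseteq\bigcup_\alpha K_\alpha$, and with the following properties.

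- **(a)** Let $S$ be a finite sample on $X_\alpha$ with $K_S\neq\emptyset$. Either $f_S\in K_\alpha$, or $X_\alpha$ contains a finite set on which no member of $K$ agrees with $f_S$. This can be arranged because $K$ is closed.
- **(b)** Any pattern of values that finitely many members of $K_\alpha$ take at a point of $\mathcal X$ is also taken at a point of $X_\alpha$.

*Every $h\in K$ agrees on $X_\alpha$ with some $h'\in K_\alpha$.* Choose a finite sample $S$ of $h$ on $X_\alpha$ that minimizes $\mathrm{Ldim}(K_S)$. For $x\in X_\alpha$, adding $(x,h(x))$ preserves the dimension, so adding the opposite label lowers it. Thus $f_S=h$ on $X_\alpha$. By (a), $h'=f_S$ lies in $K_\alpha$.

Fix such an $h'$ for each $h\in K_{\alpha+1}$. Let $Y_\alpha$ be the set of points at which $h\ne h'$ for some $h\in K_{\alpha+1}$.

*There is a finite $q_0$ such that each point lies in at most $q_0$ of the sets $Y_\alpha$.* Suppose $x$ lies in $Y_{\alpha_1},\dots,Y_{\alpha_q}$, where $\alpha_1<\dots<\alpha_q$, as witnessed by $\Delta_i=h_i\oplus h_i'$. By (b), there are points $x_j\in X_{\alpha_j+1}$ with $\Delta_i(x_j)=1$ for all $i\le j$. For $i<j$ we also have $x_i\in X_{\alpha_j}$, so $\Delta_j(x_i)=0$. Hence
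$$h_i(x_j)\ne h_j(x_i)\qquad\text{or}\qquad h'_i(x_j)\ne h'_j(x_i).$$
Color the pair $i<j$ by which alternative holds and by the value of its left side. On a homogeneous set of size $2M$, the relevant hypotheses in odd positions act as $M$ distinct thresholds on the points in even positions. Binary search then gives $\lfloor\log_2M\rfloor\le\mathrm{Ldim}(K)$. By Ramsey's theorem, $q$ is bounded.

By the induction hypothesis, $K_{\alpha+1}$ is spanned by $k$-sparse families $P^\alpha_k$, $k\ge1$. For each $k$, the family
$$\{a\cdot1_{Y_\alpha}:\alpha<\kappa,\ a\in P_k^\alpha\}$$
is $kq_0$-sparse. For $h\in K_{\alpha+1}$, the function $h\oplus h'=(h\oplus h')\cdot1_{Y_\alpha}$ lies in the span of these families. Add the countably many members of $K_0$ as singleton families. Induction on $\alpha$ shows that the span contains every $K_\alpha$, and hence $G$.

It follows that every σ-Littlestone class is spanned. Choose a linearly independent subset of the features with the same span, and write it as an increasing union of $m$-sparse sets $P^{(m)}$. The hypotheses that are sums of at most $m$ members of $P^{(m)}$, if there are any, form a sparse parity class. These classes cover $\mathcal H$. ∎

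### B.2 Proof of Lemma 11

Each $R\in\mathcal S_{i+1}$ is the root of an uncountable sunflower in $\mathcal S_i$. Write its members other than $R$ as $R\cup E$, where the petals $E$ are nonempty, pairwise disjoint and disjoint from $R$. By linear independence, each petal has a point $x$ with $\chi_E(x)=1$.

By the Δ-system lemma, we can keep uncountably many pairs $(E,x)$ such that the sets $E\cup\phi(x)$ form a sunflower with a finite root $G(R)$. After discarding finitely many pairs, no petal meets $G(R)$. Call the remaining pairs the *pool* of $R$, and call $(E\cup\phi(x))\setminus G(R)$ the *private part* of $(E,x)$. It contains $E$. Within a pool, the private parts are pairwise disjoint.

List the nodes of $\omega_1^{\le j}$ so that parents precede children and each node has countably many predecessors. For instance, order them by largest entry, then by length, then lexicographically. Choose $R_\emptyset\in\mathcal S_j$.

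At node $\tau a$, choose a pair $(E_{\tau a},x_{\tau a})$ from the pool of $R_\tau$. We require its private part to avoid all private parts chosen earlier, and also $G(R_\upsilon)$ for every earlier non-leaf node $\upsilon$. Only countably many features are excluded, so this is possible. Put $R_{\tau a}=R_\tau\cup E_{\tau a}$.

For a leaf $\sigma$ we have $R_\sigma\in\mathcal S$. Let $h_\sigma=\chi_{R_\sigma}$. The set $\phi(x_{\tau a})$ lies in the union of $G(R_\tau)$ and the private part of $\tau a$. It therefore misses $E_\upsilon$ for every proper extension $\upsilon\ne\tau a$ of $\tau$. So for $\sigma\succeq\tau$,
$$h_\sigma(x_{\tau a})=\chi_{R_\tau}(x_{\tau a})\oplus1[\sigma\succeq\tau a].\qquad∎$$

### B.3 Proof of Lemma 12

An $n$-determined class has at most $q(mM+1)^n$ label patterns on $M$ points. Indeed, the pattern of $\chi_A$ depends only on the intersection $B$ of $A$ with the at most $mM$ features of those points, and $\beta(B)$ determines $B$ up to $q$ choices. A grid of depth $n+1$ and width $N$ has $N^{n+1}$ patterns on $(n+1)N$ points, which is impossible for large $N$. This proves the "if" direction.

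For the other claims, work in a sparse parity class. A *$d$-box of side $N$* in a family of sets consists of disjoint $N$-element sets $W_1,\dots,W_d$, all of whose transversals belong to the family.

**Step 1.** *If $\mathcal F$ has $d$-boxes of every finite side, the class has star grids of depth $d$ and every finite width.*

We use the canonical Ramsey theorem for products [Rado 1954]. It states that for all $d,M$ there is $M'$ with the following property. For any function $f$ on a product of $d$ sets of size $M'$, there are a subproduct of side $M$ and a set $I\subseteq[d]$ such that, on the subproduct, $f(\sigma)=f(\sigma')$ if and only if $\sigma|_I=\sigma'|_I$.

Fix $N\ge2$ and $M>d^2m^2N^2$, and start with a sufficiently large box. For each transversal $\sigma$, choose $A_\sigma\in\mathcal S$ containing it. List $A_\sigma$ without repetition as $f_1(\sigma),f_2(\sigma),\dots$, with $f_i(\sigma)=\sigma_i$ for $i\le d$. Apply Rado's theorem first to $|A_\sigma|$, which becomes constant because it takes at most $m$ values, and then to each $f_l$. We obtain a box $W_1,\dots,W_d$ of side $M$ on which each $f_l$ has an index set $I_l$.

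For $a\in W_i$, let $E_a=\{f_l(\sigma):I_l=\{i\}\}$, where $\sigma$ is any transversal with $\sigma_i=a$. This set contains $a$, so there is a point $x_a$ with $\chi_{E_a}(x_a)=1$. Let $R=\{f_l(\sigma):I_l=\emptyset\}$, which does not depend on $\sigma$.

Draw an arc from $a$ to $a'\ne a$ if there are $l$, $\sigma$ and $i'\in I_l$ with $f_l(\sigma)\in\phi(x_a)$ and $\sigma_{i'}=a'$. The pair $(l,f_l(\sigma))$ determines $\sigma|_{I_l}$, so every out-degree is at most $m^2d$. Choose a random $N$-subset of each $W_i$. The expected number of arcs among the chosen elements is at most $dM\cdot m^2d\cdot N^2/M^2<1$, so some choice has none.

On this smaller box, let $a\in W_i$. If $f_l(\sigma)\in\phi(x_a)$, then either $I_l=\emptyset$, or $I_l=\{i\}$ and $\sigma_i=a$. Hence $\chi_{A_\sigma}(x_a)=\chi_R(x_a)\oplus1[\sigma_i=a]$, which is a star grid.

**Step 2.** *Let $\mathcal E$ be a family of $(n+1)$-subsets of a set $P$ with no $(n+1)$-box of side $N$. Then there is a countable-to-one map $\beta$ on $\mathcal E$ that sends each set to one of its $n$-subsets.*

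Use induction on $n$ and, for fixed $n$, on $|P|$. If $n=0$, then $\mathcal E$ is finite. If $P$ is countable, any such map works.

Otherwise, say that $v$ *completes* disjoint $N$-sets $W_1,\dots,W_n$ if adding $v$ to any of their transversals gives a member of $\mathcal E$. Fewer than $N$ elements complete any given $W_1,\dots,W_n$. So $P$ is the union of a continuous increasing chain of sets $P_\alpha$, with $P_0=\emptyset$ and $|P_\alpha|<|P|$, such that $P_\alpha$ contains every element that completes subsets of $P_\alpha$.

The *level* of a nonempty finite set is the $\alpha$ for which it lies in $P_{\alpha+1}$ but not in $P_\alpha$. Let $E\in\mathcal E$ have level $\alpha$.

- If $|E\setminus P_\alpha|\ge2$, put $\beta(E)=\beta_\alpha(E)$, where $\beta_\alpha$ is given by the induction hypothesis for $P_{\alpha+1}$.
- If $E\setminus P_\alpha=\{v\}$, consider the family $\{E'\subseteq P_\alpha:E'\cup\{v\}\in\mathcal E\}$. It has no $n$-box of side $N$, since $v\notin P_\alpha$. Let $\beta_v$ be its map from the induction on $n$, and put $\beta(E)=\beta_v(E\setminus\{v\})\cup\{v\}$.

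In both cases $\beta(E)$ has level $\alpha$, and in the second case it also determines $v$. So the fibers of $\beta$ are countable.

**Step 3.** *If $|P|\le\aleph_n$, such a map exists on all $(n+1)$-subsets of $P$.*

This is Kuratowski's argument. The case $n=0$ is trivial. For $n\geq1$, regard $P$ as a subset of $\omega_n$. Keep the largest element $v$ of the set. To the other $n$ elements, apply the map for the predecessors of $v$, of which there are at most $\aleph_{n-1}$.

**Step 4.** If $\mathrm{Gdim}(\mathcal H)\le n$, intersect the classes from Definition 4 with those from Lemma 9, and apply Steps 1 and 2. If $|\mathcal H|\le\aleph_n$, take the classes from Lemma 9, discard unused features, and apply Step 3. In either case $\mathcal H$ is covered by countably many sparse parity classes, each with a countable-to-one map that deletes one element from every $(n+1)$-set in $\mathcal F$.

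For $B\in\mathcal F$ with $|B|>n$, choose an $(n+1)$-subset of $B$ and delete from $B$ the element that this map deletes. This operation is countable-to-one, because its result has only finitely many $n$-subsets. Iterating it at most $m$ times gives a countable-to-one map $\beta$ on $\mathcal F$ with $\beta(B)\subseteq B$ and $|\beta(B)|\le n$.

Enumerate each fiber of $\beta$. Let $\mathcal S^{(q)}$ consist of those $A\in\mathcal S$ all of whose subsets are among the first $q$ members of their fibers. Each nonempty $\mathcal S^{(q)}$ defines an $n$-determined class, and $\mathcal S=\bigcup_q\mathcal S^{(q)}$. ∎
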